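# On the number of directions needed by the multivariate local $\hat R$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate local $\hat R$ of Moins, Arbel, Dutfoy and Girard compares Markov chains on the orthants of $\mathbb R^d$. Its value depends on the direction in which the orthants point, and the proposed remedy is to maximize over exponentially many directions. We ask how many are needed. We show that the mean of the diagnostic over a random direction controls its value on every orthant and every box, whatever the dimension. For boxes, the optimal dimension-free guarantee is exactly the one obtained by inspecting all $2^d$ directions. It is of Hölder type, with sharp exponent $\frac2\pi\arcsin\frac13$ on the Kolmogorov–Smirnov scale. For $m$ chains and directions fixed in advance, two directions detect any level above $\sqrt{2-1/m}$, whereas order $\log d$ directions are necessary and sufficient at or below this value. We also determine the best guarantee attainable with $2^{\rho d}$ directions, for every $\rho<1$.

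## 1 Introduction

Convergence of Markov chain Monte Carlo (MCMC) is commonly assessed by running several chains and comparing them with the statistic $\hat R$ of Gelman and Rubin (1992). Moins et al. (2022) apply this statistic to indicator variables, and summarize the results by a supremum $\hat R_\infty$ with population value $R_\infty$. For a multivariate parameter, this can reveal chains that agree on every margin but have different dependence structures.

### 1.1 Directions in the local $\hat R$

In dimension $d$, the indicators are $\mathbb I\{\theta_1\le x_1,\dots,\theta_d\le x_d\}$. Each inequality could equally well be reversed, and we call a choice of these $d$ signs a *direction*. Moins et al. (2022, Section 3.3) show that sensitivity depends strongly on this choice. They therefore introduce the maximum $R_\infty^{(\max)}$ over $2^{d-1}$ directions, which they compute up to $d=6$. Here we study how many directions must be inspected in order to know that $R_\infty^{(\max)}$ is close to one.

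### 1.2 Existing approaches and their limitations

The same issue arises for multivariate Kolmogorov–Smirnov statistics and in discrepancy theory.

**L1. Known comparisons depend on the dimension.** A single direction defines a metric between distributions (Jacobs et al., 2025). By inclusion–exclusion it controls all boxes up to a factor $2^d$, which is the classical inequality between extreme and star discrepancies (Kuipers and Niederreiter, 1974). We know of no earlier dimension-free bound for boxes, even in terms of all directions together.

**L2. Symmetric versions use all directions.** This is so for $R_\infty^{(\max)}$ and for the test of Peacock (1983), see Lopes et al. (2007). For the $L_2$ discrepancy, Clément et al. (2025) compute the average over all directions in closed form, but their formula does not apply to a supremum.

**L3. The cost of omitting directions is not quantified.** Nothing indicates what can be missed by a smaller set of directions, or how to choose it.

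Section 2 addresses L1 by finding the optimal dimension-free comparison. Section 3.1 addresses L2 by reducing the number of directions to order $\log d$, which is optimal. Section 3.2 addresses L3 with an asymptotically exact trade-off. Section 4 discusses the scope of the results. Constructions and proofs are in the appendices.

Several tools are borrowed. The passage from binary vectors to an extremal problem for power series comes from population recovery (Dvir et al., 2012; Moitra and Saks, 2013), and the closest work in method is Polyanskiy et al. (2017). Their series is controlled on a disc, whereas orthants only control ours on a segment. Bounding analytic continuation by harmonic measure is classical (see Trefethen, 2020). For fixed directions we use the parity example of approximate inclusion–exclusion (Linial and Nisan, 1990), a counting argument for $k$-independent families (Kleitman and Spencer, 1973), small almost $k$-wise independent sample spaces (Naor and Naor, 1993), and binomial smoothing of alternating sums (Efron and Thisted, 1976; Orlitsky et al., 2016).

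## 2 Random directions

### 2.1 Population version

Fix $m\ge2$. Let $P_1,\dots,P_m$ be the distributions of the chains on $\mathbb R^d$, and write $\mathbf P(A)=(P_1(A),\dots,P_m(A))$. For $p\in[0,1]^m$ with mean $\bar p$, define
$$
\Delta(p)=\Big(\frac1m\sum_{j=1}^m|p_j-\bar p|^2\Big)^{1/2},\qquad 
\eta(p)=\frac{\Delta(p)^2}{\bar p(1-\bar p)},
$$
with $0/0=0$. If $p=\mathbf P(A)$, the indicator of $A$ has between-variance $\Delta(p)^2$ and total variance $\bar p(1-\bar p)$. Its local $R$ is therefore $(1-\eta(p))^{-1/2}$. Throughout, $\Phi$ stands for either $\Delta$ or $\eta$.

For $s\in\{-1,1\}^d$, an *$s$-orthant* is a set $\{\theta:s_i\theta_i\le x_i\text{ for all }i\}$. We allow $x_i=+\infty$, which changes no supremum. A *box* is a product of closed intervals, bounded or not. Let $\Phi^s$ and $\Phi^{\rm box}$ be the suprema of $\Phi(\mathbf P(A))$ over $s$-orthants and over boxes. For a set $\mathcal S$ of directions, put
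$$
\Phi^{\mathcal S}=\max_{s\in\mathcal S}\Phi^s,\qquad 
\Phi^{\max}=\max_s\Phi^s,\qquad 
\Phi^{\rm av}=2^{-d}\sum_s\Phi^s .
$$
Clearly $\Phi^{\rm av}\le\Phi^{\max}\le\Phi^{\rm box}$. The diagnostics of interest are
$$
R^s_\infty=(1-\eta^s)^{-1/2},\qquad R_\infty^{(\max)}=(1-\eta^{\max})^{-1/2}.
$$
When $m=2$, $2\Delta^s$ is the Kolmogorov–Smirnov distance in direction $s$, and $2\Delta^{\max}$ is Peacock's distance.

We use all $2^d$ directions, while Moins et al. fix $s_1=1$. Our guarantees hold a fortiori under their convention, and our counterexamples adapt to it by leaving the first coordinate unused.

### 2.2 Dimension-free bounds

Let $g=(g_1,\dots,g_m)$ range over vectors of probability generating functions on $\{0,1,2,\dots\}$. For $\tau\in(0,1/2]$ and $\varepsilon>0$, define
$$
\Omega^\Phi_\tau(\varepsilon)=\sup\Big\{\Phi(g(0)):\ \max_{t\in[\tau,1]}\Phi(g(t))<\varepsilon\Big\}. \tag{1}
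$$
This one-dimensional problem solves three multivariate ones.

**Proposition 1.** *For every $\varepsilon>0$, with suprema over all $d$ and all $P_1,\dots,P_m$,*
$$
\sup\{\Phi^{\rm box}:\Phi^{\rm av}<\varepsilon\}
=\sup\{\Phi^{\rm box}:\Phi^{\max}<\varepsilon\}
=\sup\{\Phi^{\max}:\Phi^{\rm av}<\varepsilon\}
=\Omega^\Phi_{1/2}(\varepsilon).
$$
*The suprema are unchanged if the $P_j$ are required to be copulas.*

Suppose the aim is to ensure, in any dimension, that the chains agree on all rectangular credible regions. By the first equality, a bound on the mean over a random direction is then exactly as good as the same bound on all $2^d$ directions. The last assertion shows that first checking the margins, as in the two-step procedure of Moins et al., does not improve the guarantee.

To see where (1) comes from, let $N$ be the number of constraints of a box that a point violates. A random direction retains each of these constraints with probability $1/2$. The point thus belongs to the resulting orthant with probability $2^{-N}$, and discarding further constraints at random produces $t^N$ for any $t\in[1/2,1]$. The box itself corresponds to $t=0$.

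**Proposition 2.** *Let $\omega(\tau)=\frac2\pi\arcsin\frac{1-\tau}{1+\tau}$. For $0<\varepsilon\le1$,*
$$
\Omega^\Delta_\tau(\varepsilon)\le\varepsilon^{\omega(\tau)},\qquad 
\Omega^\eta_\tau(\varepsilon)\le2\sqrt{m-1}\,(\varepsilon/4)^{\omega(\tau)/2}.
$$
*For fixed $m$ and $\tau$, both bounds are attained up to a factor $O(\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$.*

From now on, $\omega=\omega(1/2)=\frac2\pi\arcsin\frac13\approx0.216$. The two propositions give the following.

**Corollary 1.** *In every dimension and for all $P_1,\dots,P_m$,*
$$
\Delta^{\rm box}\le(\Delta^{\rm av})^{\omega},\qquad 
\eta^{\rm box}\le2\sqrt{m-1}\,(\eta^{\rm av}/4)^{\omega/2}.
$$
*Neither exponent can be increased, whatever the dimension-free constant. This remains true if "av" is replaced by "max", or if "box" is replaced by "max".*

### 2.3 Sample version

These inequalities apply to the empirical distributions of the chains, with no assumption on the sampler, provided that the suprema run over all orthants. If $s^{(1)},\dots,s^{(k)}$ are independent uniform directions, Hoeffding's inequality gives, with probability at least $1-\alpha$,
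$$
\Phi^{\rm av}\le\frac1k\sum_{l=1}^k\Phi^{s^{(l)}}+\sqrt{\frac{\log(1/\alpha)}{2k}} .
$$
The number of random directions needed for a given accuracy is therefore independent of $d$.

One may also compare a point set in $(0,1)^d$ with Lebesgue measure. Let $D$ be its extreme discrepancy, and $\bar D^*$ the mean of its star discrepancies anchored at the $2^d$ corners. Corollary 1 gives $D\le2^{1-\omega}(\bar D^*)^\omega$ in every dimension.

### 2.4 Illustrative examples

**Example 1: A blind direction.** Let $m=2$, let $P_1$ be the point mass at $0$, and let $P_2$ be uniform on the negative unit vectors $-e_1,\dots,-e_d$. The orthant $\{\theta\ge0\}$ separates the chains, so $R_\infty^{(\max)}=\infty$. A lower orthant has probabilities $(1,1)$, $(0,0)$ or $(0,1/d)$, so the default direction gives $R_\infty^2=1+1/(2d-2)$. A direction with half of its signs negative has an orthant with probabilities $(1,1/2)$, for which $R^2=3/2$.

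**Example 2: Ordered Gaussian chains.** The Hölder loss need not occur. Let $P_1,P_2$ be Gaussian with the same margins. Assume that their covariances satisfy $\sigma_i\sigma_k(\Sigma_1-\Sigma_2)_{ik}\ge0$ for all $i,k$ and some unknown direction $\sigma$. Every bounded supermodular function of $(\sigma_i\theta_i)_i$ then has at least as large a mean under $P_1$ as under $P_2$ (Müller and Scarsini, 2000). This applies to convex functions of the number $N$ of violated constraints of a $\sigma$-orthant. If $g_j$ is the generating function of $N$ under $P_j$, the series
$$
\frac{g_1(t)-g_2(t)}{(1-t)^2}=\sum_{l\ge0}t^l\,(\mathbb E_1-\mathbb E_2)(l+1-N)_+
$$
thus has nonnegative coefficients. Comparing $t=1/2$ with $t=0$ and using (4) below gives $\Delta^{\rm av}\ge\Delta^\sigma/4$.

## 3 Fixed directions

### 3.1 Smallest number of directions

We now seek a single set of directions that works for all distributions. For $r>1$ and $0<\varepsilon\le r-1$, let $M_d(r,\varepsilon)$ be the smallest size of a set $\mathcal S$ such that, for all $P_1,\dots,P_m$ on $\mathbb R^d$,
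$$
R_\infty^{(\max)}\ge r\quad\Longrightarrow\quad\max_{s\in\mathcal S}R^s_\infty\ge1+\varepsilon. \tag{2}
$$

**Proposition 3.** *Let $r_m=\sqrt{2-1/m}$.*

*(i) If $r>r_m$, there is $\varepsilon_0(r,m)>0$ such that, for $\varepsilon\le\varepsilon_0$, any two opposite directions satisfy (2) in every dimension. Moreover $M_d(r,\varepsilon)=2$ for large $d$.*

*(ii) If $1<r\le r_m$, then for every $\varepsilon$,*
$$
\liminf_{d\to\infty}\frac{M_d(r,\varepsilon)}{\log_2d}\ge\frac1{8(r^2-1)}.
$$

*(iii) There are $c,C>0$ depending only on $m$ such that, if $1<r\le r_m$, $\varepsilon\le c(r-1)^{6/\omega}$ and $d\ge2$,*
$$
M_d(r,\varepsilon)\le\frac{C}{(r-1)^2}\log\Big(\frac1{r-1}\Big)\log d .
$$
*The upper bounds still hold if $R_\infty^{(\max)}$ is replaced by the supremum over all boxes. The lower bounds still hold if only copulas are considered.*

For fixed $r$ and small fixed $\varepsilon$, the required number of directions is thus $2$ above $r_m$, and of exact order $\log d$ at or below $r_m$. The critical value is about $1.22$ for two chains and $1.32$ for four. The value $r_2=\sqrt{3/2}$ is also the bound of Moins et al. (2022, Proposition 4) for two bivariate copulas. The reason is that a box is the intersection of two opposite orthants, to which the bivariate Fréchet–Hoeffding bounds apply.

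### 3.2 Influence of the number of directions on sensitivity

The largest disagreement that can escape a set $\mathcal S\subset\{-1,1\}^d$ at tolerance $\varepsilon$ is
$$
U^\Phi_{\mathcal S}(\varepsilon)=\sup\{\Phi^{\max}:\Phi^{\mathcal S}<\varepsilon\},
$$
where the supremum is over distributions on $\mathbb R^d$. Let $H$ be the binary entropy in bits.

**Proposition 4.** *Let $\tau\in(0,1/2]$.*

*(i) If $\log_2|\mathcal S_d|\le(1-H(\tau))d+o(d)$, then $\liminf_dU^\Phi_{\mathcal S_d}(\varepsilon)\ge\Omega^\Phi_\tau(\varepsilon)$ for all $\varepsilon>0$.*

*(ii) Some sets obeying this size bound satisfy $U^\Phi_{\mathcal S_d}(\varepsilon)\to\Omega^\Phi_\tau(\varepsilon)$ for all $\varepsilon>0$. When $\tau=1/2$, one can take $|\mathcal S_d|=O(a_d\log d)$ for any prescribed $a_d\to\infty$.*

Slightly more than $\log d$ well-chosen directions are therefore asymptotically as good as any subexponential number. By Proposition 2, using $2^{d/2}$ directions only raises the exponent for $\Delta$ from $0.216$ to about $0.59$. A linear bound $\Delta^{\max}\le C\Delta^{\mathcal S_d}$ with $C$ independent of $d$ requires $2^{d-o(d)}$ directions.

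## 4 Discussion

A dimension-free guarantee on $R_\infty^{(\max)}$ requires only a bounded number of random directions, or order $\log d$ fixed ones. The price is a fractional power. This power is unavoidable for any subexponential set of directions, and for boxes it is unavoidable even with all of them.

These are worst-case results, and the exponent is small. At the threshold $1.03$ recommended by Moins et al., the closed-form bound on $\eta^{\rm box}$ in Corollary 1 is uninformative, and we do not propose a calibrated replacement for this threshold. We have also only counted directions. The supremum within one direction remains expensive, and the analogous star discrepancy is NP-hard to compute (Gnewuch et al., 2009). Applying one direction to $(\theta,-\theta)$ covers all boxes, but doubles the dimension of that search. Finally, Proposition 3 gives the exact order in $d$, but leaves the power of $1/(r-1)$ between one and two.

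## Appendix A. Construction of false negatives

### A.1 Preliminaries

**Lemma A.1.** *On $[0,1]^m$, both $\Delta$ and $\eta$ are convex and Lipschitz, vanish exactly on constant vectors, and are at most $\max_jp_j$. Moreover $4\Delta^2\le\eta\le2\sqrt{m-1}\,\Delta$.*

**Proof.** The function $\Delta$ is a seminorm, on $\mathbb C^m$ as well, and is bounded by the maximum norm. Applying $\sum p_j^2\le(\sum p_j)^2$ to $p$ and to $1-p$ gives $\Delta\le\sqrt{m-1}\min(\bar p,1-\bar p)$. The two inequalities now follow from $\bar p(1-\bar p)\le1/4$ and
$$
\eta=\Delta^2/\bar p+\Delta^2/(1-\bar p).
$$
On the cone $0\le x\le\sqrt{m-1}\,y$, the function $x^2/y$ is convex, Lipschitz and nondecreasing in $x$. Hence $\eta$ is convex and Lipschitz. Finally, when $0<\bar p<1$,
$$
1-\eta=\frac{m^{-1}\sum_jp_j(1-p_j)}{\bar p(1-\bar p)}\ge1-\max_jp_j .\qquad\square
$$

**Lemma A.2.** *Distributions on $\{-1,0,1\}^d$ with common margins can be replaced by copulas without changing $\Phi^{\rm box}$ or any $\Phi^s$.*

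**Proof.** Add independent uniform noise on $(-1/2,1/2)^d$. Conditioning on the noise and using convexity shows that none of these quantities increases. Half-integer thresholds recover all the original probabilities, so none decreases. The common margins are now continuous, and applying their distribution functions preserves boxes and $s$-orthants up to null sets. $\square$

### A.2 Sparse chains

Let $\delta(s,\sigma)$ be the fraction of coordinates in which $s$ and $\sigma$ differ.

**Lemma A.3.** *Fix polynomial probability generating functions $g_1,\dots,g_m$, and let $d\to\infty$.*

*(i) For each $\sigma$ there are copulas such that, uniformly in $s$ and $\sigma$,*
$$
\Phi^\sigma\ge\Phi(g(0))-o(1),\qquad \Phi^s\le\max_{t\in[\delta(s,\sigma),1]}\Phi(g(t))+o(1).
$$

*(ii) There are copulas with $\Phi^{\rm box}\ge\Phi(g(0))-o(1)$ and $\Phi^{\max}\le\max_{t\in[1/2,1]}\Phi(g(t))+o(1)$.*

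**Proof.** Let $n<d$ bound the degrees. For chain $j$, draw $N$ according to $g_j$, and then a uniform $N$-subset $V$ of $[d]=\{1,\dots,d\}$. With a probability $\kappa_j\le n/d$, replace $V$ by $[d]$, where $\kappa_j$ is chosen so that $P_j(i\in V)=n/d$. Set $\theta_i=\sigma_i\mathbb I\{i\in V\}$. In (i) the vector $\sigma$ is the given one, and in (ii) it is drawn uniformly and independently. The margins do not depend on $j$, so Lemma A.2 applies.

The box $\{0\}$, and in case (i) the $\sigma$-orthant with corner $0$, have probabilities $g(0)+O(1/d)$. This gives the lower bounds.

Let $A$ be an $s$-orthant with thresholds $x$. If some $x_i<0$, then $A$ forces $i\in V$, so $\Phi(\mathbf P(A))\le n/d$. Otherwise put $T=\{i:x_i<1\}$. Then $\theta\in A$ exactly when no $i\in V\cap T$ has $\sigma_i=s_i$. Sampling the $N$ coordinates with replacement, with a fresh sign at each draw in case (ii), changes probabilities by at most $n^2/d$. Thus $\mathbf P(A)=g(t)+O(1/d)$, where
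$$
t=1-\frac{|\{i\in T:\sigma_i=s_i\}|}{d}\ge\delta(s,\sigma)\ \text{ in (i)},\qquad 
t=1-\frac{|T|}{2d}\ge\frac12\ \text{ in (ii)}.
$$
The upper bounds follow since $\Phi$ is Lipschitz. $\square$

### A.3 Parity chains

**Lemma A.4.** *Let $k\ge2$, $n\ge1$, $d>kn$ and $|\mathcal S|<2^{k-2}\log_2(d-kn)$. There are copulas with*
$$
\eta^{\mathcal S}\le\frac1{2n},\qquad \big(R_\infty^{(\max)}\big)^2\ge1+\frac{1-1/m}{2^{k-1}-1}.
$$

**Proof.** We first show that any set of at least $d-kn+k$ coordinates contains $k$ coordinates on which some sign pattern is absent from $\mathcal S$. Choose $k-2$ of them and take their rarest pattern. Fewer than $\log_2(d-kn)$ directions display it. By the pigeonhole principle, two of the remaining coordinates have equal signs in each of these directions. Completing the pattern by $(1,-1)$ on these two coordinates gives an absent pattern.

Repeating this argument gives disjoint $k$-sets $V_1,\dots,V_n$ and a direction $\sigma$ such that each $s\in\mathcal S$ differs from $\sigma$ somewhere in each $V_a$.

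Draw $a$ uniformly in $\{1,\dots,n\}$. Draw $V\subset V_a$ uniformly among subsets of even size for chain $1$, and of odd size for the other chains. Set $\theta_i=\sigma_i\mathbb I\{i\in V\}$. Given $a$, any $k-1$ of the indicators $\mathbb I\{i\in V\}$, $i\in V_a$, are independent fair bits under every chain. In particular the margins coincide, and Lemma A.2 applies.

The $\sigma$-orthant with corner $0$ has probabilities $(p,0,\dots,0)$ with $p=2^{1-k}$. Its squared local $R$ is $(1-p/m)/(1-p)$, which is the stated value.

Now let $A$ be an $s$-orthant with $s\in\mathcal S$. If $0\notin A$, then $A$ forces a given coordinate to be nonzero. All its probabilities, and hence $\eta$, are then at most $1/(2n)$. If $0\in A$, the constraint on a coordinate with $s_i=-\sigma_i$ is always satisfied. Given $a$, the event $A$ therefore depends on at most $k-1$ of the indicators, so it has the same probability under every chain. $\square$

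## Appendix B. Proofs

We use the following notation. Given a box $A=\prod_i[a_i,b_i]$, define $v=v(\theta)\in\{-1,0,1\}^d$ by
$$
v_i=\mathbb I\{\theta_i>b_i\}-\mathbb I\{\theta_i<a_i\}.
$$
Let $N=|v|$ be the number of nonzero entries of $v$, and let $N_s=N_s(v)=|\{i:v_i=s_i\}|$. Write $g$ and $g^s$ for the vectors of generating functions of $N$ and $N_s$ under $P_1,\dots,P_m$. Note that $g(0)=\mathbf P(A)$.

For $T\subset[d]$, the set $A_{s,T}=\{v_i\ne s_i\text{ for all }i\in T\}$ is an $s$-orthant. If $T$ contains each index independently with probability $1-u$, the mean of its indicator over $T$ is $u^{N_s}$. Convexity gives
$$
\Phi(g^s(u))\le\Phi^s,\qquad u\in[0,1]. \tag{3}
$$

### B.1 Proofs for random directions

**Proof of Proposition 1.** For uniform $s$ and fixed $\theta$, $N_s$ is binomial with parameters $N$ and $1/2$. Hence $2^{-d}\sum_sg^s(u)=g((1+u)/2)$. By (3) and convexity,
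$$
\Phi(g(t))\le\Phi^{\rm av},\qquad t\in[1/2,1]. \tag{4}
$$
The first supremum is therefore at most $\Omega^\Phi_{1/2}(\varepsilon)$, and it dominates the other two.

Conversely, (1) may be restricted to polynomials: truncating the underlying variables approximates $g$ uniformly on $[0,1]$, and the constraint is strict. Lemma A.3(ii) then shows that the second supremum is at least $\Omega^\Phi_{1/2}(\varepsilon)$. For the third, use Lemma A.3(i), together with the fact that $\delta(s,\sigma)\to1/2$ in probability for uniform $s$. Both constructions give copulas. $\square$

The next lemma is a case of the classical two-constants theorem.

**Lemma B.1.** *Let $f$ be a $\mathbb C^m$-valued function, continuous on the closed unit disc and holomorphic inside. Suppose that $\Delta(f)\le1$ on the disc and $\Delta(f)\le\varepsilon\le1$ on $[0,1]$. Then $\Delta(f(z))\le\varepsilon^{\omega(|z|)}$ for $|z|<1$.*

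**Proof.** We may assume $\varepsilon>0$. On the upper half-disc, $\log\Delta(f(\zeta^2))$ is subharmonic or identically $-\infty$. The function $h(\zeta)=1-\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ is bounded and harmonic there, and equals $1$ on the open diameter and $0$ on the open arc. The maximum principle, with the two exceptional points $\pm1$, gives $\Delta(f(\zeta^2))\le\varepsilon^{h(\zeta)}$. Moreover,
$$
\arg\frac{1+\zeta}{1-\zeta}=\arctan\frac{2\operatorname{Im}\zeta}{1-|\zeta|^2}\le2\arctan|\zeta|=\arccos\frac{1-|\zeta|^2}{1+|\zeta|^2},
$$
so $h(\zeta)\ge\omega(|\zeta|^2)$. $\square$

**Proof of Proposition 2.** *Upper bounds.* Generating functions satisfy $\Delta(g)\le1$ on the disc. The automorphism $z\mapsto(z+\tau)/(1+\tau z)$ sends $[0,1]$ to $[\tau,1]$ and $-\tau$ to $0$. Lemma B.1 thus gives the bound for $\Delta$. The bound for $\eta$ follows from the two inequalities of Lemma A.1.

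*Lower bounds.* We use a Blaschke product in the style of Zolotarev's rational functions. Constants may depend on $m$ and $\tau$. For real $L\ge2$, put
$$
\lambda=1-\frac1L,\qquad c=\frac{1-\lambda\tau}{1+\lambda\tau},\qquad u_k=\frac{k-1/2}L,\qquad w(z)=c\,\frac{1+z}{1-z},
$$
$$
\beta(z)=\prod_{k\ge1}\frac{\cosh u_k-w(z)}{\cosh u_k+w(z)} .
$$
The product converges locally uniformly in the open disc and has real Taylor coefficients. It satisfies $|\beta|\le1$ because $\operatorname{Re}w>0$.

For $z\in[\lambda\tau,1)$ we can write $w(z)=\cosh x$ with $x\ge0$. The $k$th factor is then $\tanh\frac{u_k+x}2\tanh\frac{u_k-x}2$. Hence $-\log|\beta(z)|$ is the sum of $G(|y|)$ over the lattice $y\in x+(\mathbb Z+\frac12)/L$, where
$$
G(y)=\log\coth(y/2)=2\sum_{q\ge1\text{ odd}}e^{-qy}/q
$$
is convex. If $0$ is a lattice point, then $\beta(z)=0$. Otherwise, pair the $k$th lattice points on the two sides of $0$, whose absolute values sum to $2u_k$. This gives
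$$
-\log|\beta(z)|\ge2\sum_{k\ge1}G(u_k)=\sum_{q\text{ odd}}\frac2{q\sinh(q/(2L))}\ge\frac{\pi^2L}2-O(1), \tag{5}
$$
where we used $0\le1/y-1/\sinh y\le\min(y,1/y)$.

Next let $J(u)=\log\frac{\cosh u+c}{\cosh u-c}$, which is decreasing on $[0,\infty)$. The integral $\int_0^\infty J$ vanishes at $c=0$ and has derivative $\pi/\sqrt{1-c^2}$ in $c$, so it equals $\pi\arcsin c$. Since $c=\frac{1-\tau}{1+\tau}+O(1/L)$ stays away from $1$,
$$
-\log\beta(0)=\sum_{k\ge1}J(u_k)\le J(0)+L\pi\arcsin c=\frac{\pi^2L}2\,\omega(\tau)+O(1). \tag{6}
$$

Set $f(z)=(1-z)\beta(\lambda z)/(2\sqrt L)$. By Parseval's identity and Cauchy–Schwarz, the coefficients of $\beta(\lambda z)$ have absolute sum at most $(1-\lambda^2)^{-1/2}\le\sqrt L$. Those of $f$ therefore have absolute sum at most $1$, and they sum to $0$. Separating them by sign gives $f=f_+-f_-$ with $f_+(1)=f_-(1)\le1/2$. With $\kappa=1-f_+(1)\ge1/2$, define the generating functions
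$$
g_1(z)=f_+(z)+\kappa z,\qquad g_2(z)=\dots=g_m(z)=f_-(z)+\kappa z .
$$
On $[\tau,1]$ we have $\Delta(g(t))\le|f(t)|$, $\bar g(t)\ge\tau/2$ and $1-\bar g(t)\ge(1-t)/2$. For large $L$, (5) thus gives
$$
\max_{[\tau,1]}\Delta(g)<e^{-\pi^2L/2},\qquad \max_{[\tau,1]}\eta(g)<e^{-\pi^2L}.
$$
On the other hand $g(0)=(f(0),0,\dots,0)$. By (6), both $\Delta(g(0))$ and $\eta(g(0))$ are at least a constant times $L^{-1/2}e^{-\omega(\tau)\pi^2L/2}$. It remains to choose $L$ so that $\varepsilon=e^{-\pi^2L/2}$ for $\Delta$, and $\varepsilon=e^{-\pi^2L}$ for $\eta$. $\square$

### B.2 Proofs for fixed directions

For $0<\gamma\le1/8$, let $K=\lceil2\log_2(1/\gamma)\rceil$. Call a list $\mathcal S$ of directions *$\gamma$-balanced* if, for $s$ uniform in the list,
$$
\big|\mathbb P(N_s(v)\in E)-\mathbb P(\mathrm{Bin}(|v|,1/2)\in E)\big|\le\gamma \tag{7}
$$
for all $v\in\{-1,0,1\}^d$ and all $E\subset\{0,\dots,K-1\}$.

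**Lemma B.2.** *For $d\ge2$ there is a $\gamma$-balanced list of length $O(\gamma^{-2}\log(1/\gamma)\log d)$. Every $\gamma$-balanced list satisfies*
$$
\Delta^{\rm box}\le3\gamma+2\gamma^{-2}(\Delta^{\mathcal S})^\omega. \tag{8}
$$

**Proof.** Draw $M$ independent uniform directions. By Hoeffding's inequality, (7) holds with $\gamma/2$ in place of $\gamma$ for all $|v|\le4K$ and all $E$, except with probability at most $2^{K+1}(2d+1)^{4K}e^{-M\gamma^2/2}$. This is less than $1$ for some $M$ of the stated order.

If $|v|>4K$, set all but $4K$ of its nonzero entries to zero. This can only decrease $N_s(v)$. Since $\mathbb P(\mathrm{Bin}(4K,1/2)<K)\le e^{-K/2}\le\gamma/2$, both probabilities in (7) are at most $\gamma$. This proves existence.

For (8), let $\psi(l)=(-1)^l\,\mathbb P(\mathrm{Bin}(K-1,1/2)\ge l)$. Then $\psi(0)=1$, $|\psi|\le1$, and $\psi(l)=0$ for $l\ge K$. For $n\ge1$, Pascal's rule gives
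$$
\mathbb E\,\psi(\mathrm{Bin}(n,1/2))=2^{1-n-K}S,\qquad S=\sum_l(-1)^l\binom{n-1}l\binom{K-1}l .
$$
Put $q=n+K-2$. For every $I\subset[q]$ of size $n-1$, we have $S=\sum_Y(-1)^{|Y\cap I|}$, where $Y$ runs over the subsets of $[q]$ of size $K-1$. Parseval's identity on $\{0,1\}^q$ therefore yields
$$
\binom q{n-1}S^2\le2^q\binom q{K-1}.
$$
The two binomial coefficients are equal, so $|S|\le2^{q/2}$. Hence $|\mathbb E\,\psi(\mathrm{Bin}(n,1/2))|\le2^{-(n+K)/2}\le\gamma$.

Together with (7), this shows that the mean of $\psi(N_s)$ over the list is within $3\gamma$ of $\mathbb I\{\theta\in A\}$ for every $\theta$. Consequently,
$$
\Delta(\mathbf P(A))\le3\gamma+\max_{s\in\mathcal S}\sum_{l<K}\Delta(\mathbf P(N_s=l)).
$$
The vector $\mathbf P(N_s=l)$ is the $l$th coefficient of $g^s$. By (3) and Lemma B.1, $\Delta(g^s)\le(\Delta^s)^\omega$ on the circle of radius $1/2$. Cauchy's formula bounds the $l$th term by $2^l(\Delta^s)^\omega$, and $2^K\le2\gamma^{-2}$ gives (8). $\square$

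**Proof of Proposition 3.** (i) Any box is the intersection of an $s$-orthant and a $(-s)$-orthant. Their probability vectors $a,b$ and the probability vector $p$ of the box satisfy
$$
\max(0,a_j+b_j-1)\le p_j\le\min(a_j,b_j).
$$
Suppose no $\varepsilon_0$ exists. By compactness and continuity of $\eta$, these inequalities then have a solution with $\eta(a)=\eta(b)=0$ and
$$
\eta(p)\ge1-r^{-2}>\frac{m-1}{2m-1}.
$$
The vectors $a$ and $b$ are constant, so we identify them with scalars, say $a\le b$. Every $p_j$ lies in $[\max(0,2a-1),a]$, and necessarily $0<a<1$. By convexity, $\eta$ is maximal on this cube at a nonconstant vertex. There, a fraction $\alpha\in[1/m,1-1/m]$ of the coordinates equal $a$, and the value of $\eta$ is
$$
\frac{(1-\alpha)a}{1-\alpha a}\ \text{ if }a\le\frac12,\qquad 
\frac{\alpha(1-\alpha)(1-a)}{(2-\alpha)\{1-(2-\alpha)(1-a)\}}\ \text{ if }a\ge\frac12 .
$$
Both expressions are largest at $a=1/2$, where they equal $\frac{1-\alpha}{2-\alpha}\le\frac{m-1}{2m-1}$. This is a contradiction, so two opposite directions suffice.

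To see that a single direction $s$ fails for large $d$, apply Lemma A.3(i) with $\sigma=-s$ and $g(t)=(1,t,\dots,t)$. It gives $\eta^s\to0$ and $\eta^{\max}\to1$.

(ii) Let $k\ge2$ be the largest integer such that $r^2-1\le(1-1/m)/(2^{k-1}-1)$. It exists because $1<r\le r_m$, and maximality gives $2^{k-2}>1/(8(r^2-1))$. Take $n=\lceil1/\varepsilon\rceil$, so that $(1-\frac1{2n})^{-1/2}<1+\varepsilon$. Lemma A.4 yields $M_d(r,\varepsilon)\ge2^{k-2}\log_2(d-kn)$ for $d>kn$.

(iii) Take the list of Lemma B.2 with $\gamma=(1-r^{-2})/(10\sqrt{m-1})$, which is of order $r-1$. If $\eta^{\rm box}\ge1-r^{-2}$, Lemma A.1 gives $\Delta^{\rm box}\ge5\gamma$. By (8), $\Delta^{\mathcal S}\ge\gamma^{3/\omega}$. Hence $\eta^{\mathcal S}\ge4\gamma^{6/\omega}$ and $\max_{s\in\mathcal S}R^s_\infty\ge1+2\gamma^{6/\omega}$. $\square$

**Proof of Proposition 4.** (i) Let $g$ be polynomial and admissible in (1). By continuity, $\max_{[\tau',1]}\Phi(g)<\varepsilon$ for some $\tau'\in(0,\tau)$. A Hamming ball of radius $\tau'd$ has at most $2^{H(\tau')d}$ points. For large $d$, the balls centred on $\mathcal S_d$ therefore miss some direction $\sigma$. Lemma A.3(i) with this $\sigma$ gives $\liminf_dU^\Phi_{\mathcal S_d}(\varepsilon)\ge\Phi(g(0))$.

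(ii) We construct sets $\mathcal S_d$, and for each $\sigma$ a probability measure $\mu_\sigma$ on $\mathcal S_d$, such that
$$
\gamma_d:=\max_{\sigma}\max_{V\subset[d]}\big|\mu_\sigma(s_i\ne\sigma_i\text{ for all }i\in V)-\tau^{|V|}\big|\to0. \tag{9}
$$
For $\tau=1/2$, take the lists of Lemma B.2 with $\gamma\to0$ slowly enough, and use (7) with $E=\{0\}$.

For $\tau<1/2$, let $\ell=\lfloor\tau d\rfloor$ and draw $\lceil2d^2\,2^d/\binom d\ell\rceil$ independent uniform directions. This number obeys the size bound. By Chernoff's inequality and a union bound, with probability tending to one every $\sigma$ has at least $d^2$ draws at Hamming distance exactly $\ell$. Let $\mu_\sigma$ be their empirical measure.

Given their indices, these draws are independent and uniform on the Hamming sphere around $\sigma$. Apply Hoeffding's inequality and a union bound over the $4^d$ pairs $(\sigma,V)$. With probability tending to one, every frequency in (9) is within $d^{-1/4}$ of $\binom\ell{|V|}/\binom d{|V|}$. This ratio is at most $\tau^{|V|}$ and converges to it for each fixed $|V|$, hence uniformly in $V$. This proves (9).

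Now let $A$ be a $\sigma$-orthant, so that each $v_i$ is $0$ or $\sigma_i$. Average the indicator of $A_{s,T}$ first over $s\sim\mu_\sigma$, and then over $T$ as in (3). By (9), the result is within $\gamma_d$ of $(u+(1-u)\tau)^N$. If $C$ is a Lipschitz constant of $\Phi$ for the maximum norm, we obtain $\Phi(g(t))\le\Phi^{\mathcal S_d}+C\gamma_d$ on $[\tau,1]$. Therefore
$$
U^\Phi_{\mathcal S_d}(\varepsilon)\le\Omega^\Phi_\tau(\varepsilon+C\gamma_d).
$$
Finally, let $g$ be admissible for $\varepsilon+C\gamma_d$, and put $\kappa=C\gamma_d/(\varepsilon+C\gamma_d)$. By convexity, $(1-\kappa)g+\kappa(1,\dots,1)$ is admissible for $\varepsilon$. Hence $\Omega^\Phi_\tau(\varepsilon+C\gamma_d)\le\Omega^\Phi_\tau(\varepsilon)+C\kappa$. Since $\kappa\to0$, this and (i) complete the proof. $\square$

## References

Clément, F., Kirk, N., Owen, A. B. and Rusch, T. K. (2025). On the optimization of discrepancy measures. arXiv:2508.04926.

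Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. *Innovations in Theoretical Computer Science*.

Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: How many words did Shakespeare know? *Biometrika* 63.

Gelman, A. and Rubin, D. B. (1992). Inference from iterative simulation using multiple sequences. *Statistical Science* 7.

Gnewuch, M., Srivastav, A. and Winzen, C. (2009). Finding optimal volume subintervals with $k$ points and calculating the star discrepancy are NP-hard problems. *Journal of Complexity* 25.

Jacobs, P. M., Namjoo, F. and Phillips, J. M. (2025). Efficient and stable multi-dimensional Kolmogorov–Smirnov distance. arXiv:2504.11299.

Kleitman, D. J. and Spencer, J. (1973). Families of $k$-independent sets. *Discrete Mathematics* 6.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences*. Wiley.

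Linial, N. and Nisan, N. (1990). Approximate inclusion–exclusion. *Combinatorica* 10.

Lopes, R. H. C., Reid, I. and Hobson, P. R. (2007). The two-dimensional Kolmogorov–Smirnov test. *Proceedings of Science*, PoS(ACAT)045.

Moins, T., Arbel, J., Dutfoy, A. and Girard, S. (2022). On the use of a local $\hat R$ to improve MCMC convergence diagnostic. arXiv:2205.06694.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *Foundations of Computer Science*.

Müller, A. and Scarsini, M. (2000). Some remarks on the supermodular order. *Journal of Multivariate Analysis* 73.

Naor, J. and Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing* 22.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113.

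Peacock, J. A. (1983). Two-dimensional goodness-of-fit testing in astronomy. *Monthly Notices of the Royal Astronomical Society* 202.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60. arXiv:1908.11097.
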